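# Interviewing a Cold Start User Who Skips Questions: log\* d Rounds Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender based on matrix factorization can learn the $d$-dimensional profile of a new user by asking her to rate a few items. If she rates whatever she is shown, the best interview is a fixed list. If she can rate only the items she knows, the best interview is a decision tree. We determine how much of this interaction is needed.

Suppose that she knows each item independently with probability at least $p$. We give a polynomial-time interview whose expected profile error is within a factor $1+\varepsilon$ of that of the best decision tree with $b$ questions. In expectation it uses at most $\log^* d+2$ rounds and $b+O(d/(p\varepsilon))$ questions, whatever the item vectors are.

We also find the whole trade-off. For $p\le1/2$ and $b$ at least a constant times $d/p$, the worst-case number of questions needed in $r$ rounds is $\Theta(bd)$ for $r=1$ and $\Theta(b+\frac dp\log^{(r-1)}d)$ for every $r\ge2$. If items may be arbitrarily obscure, $r$ rounds cost a factor $\Theta(d/r)$, for $r$ between order $\log^*d$ and $d$.

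## 1 Introduction

Biswas et al. [1] posed the cold-start user problem as *optimal interview design* (OID): choose $b$ items whose ratings determine the user's latent vector with the least expected squared error. They expressed this error as the trace of an inverse information matrix, which is the A-optimality criterion of experimental design. They studied its hardness, observed that it is neither submodular nor supermodular, and proposed greedy heuristics.

OID chooses all questions in one batch and assumes that all are answered. In the experiments of [1] on real ratings, this is arranged by choosing among items that the cold user is known to have rated. A deployed system does not have that list. It finds out that the user has not seen a film by spending a question on it.

This changes the problem. In the Gaussian model the posterior covariance does not depend on the values of the ratings, so interaction is useless when every question is answered. Once questions can be skipped, the next question should depend on which earlier ones were answered. The optimum is then a decision tree of possibly exponential size, which asks one question at a time. We study the question: *can an efficiently computable interview with a few screens of questions match the best decision tree, and how many screens does it take?*

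**Our Contributions:** Let every item be known with probability at least $p$, where $p\le 1/2$, and let $b\ge Cd/p$ for a large constant $C$. Fix the accuracy and the failure probability. We prove that the worst-case number of questions with which $r$ rounds can match a $b$-question decision tree is

$$
\Theta(bd)\quad\text{for } r=1,\qquad\qquad \Theta\Big(b+\frac dp\,\log^{(r-1)}d\Big)\quad\text{for } r\ge2 .
$$

Here $\log^{(s)}$ is the $s$-fold iterated logarithm, and the constants do not depend on $r$. For $b=\Theta(d/p)$, a single batch loses a factor $d$, two rounds lose $\log d$, and three lose $\log\log d$. A constant factor takes $\log^*d\pm O(1)$ rounds.

The first difficulty is to compete with an exponentially large tree without diminishing returns. We show that interaction stops mattering once the interview is *saturated*, meaning that no unasked item has large leverage. From then on, one batch obtained from a convex program is nearly optimal (Section 4).

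The second difficulty is the lower bound. We construct catalogs on which all the rounds are needed, even with unlimited computation (Section 5.1).

The third and main difficulty is to reach saturation quickly. Item vectors may have arbitrary directions and scales, and a skipped item may have no substitute. We measure progress by the number of negative eigenvalues of a certain matrix. The cost of a round is proportional to this number, and the number falls exponentially in the oversampling rate. Each round can therefore afford an exponentially larger rate than the one before (Sections 6.1–6.3).

Finally, we show that the bound on $p$ matters. Without it, the price of $r$ rounds is $\Theta(d/r)$ (Sections 5.2 and 6.4).

Section 2 reviews earlier work, Section 3 defines the problem, and Section 7 concludes.

## 2 Related Work

**Cold Start Interviews.** Anava et al. [2] applied optimal design to cold items, and [1] applied it to cold users. The conflict between informative items and items that the user is likely to know motivates the heuristics of Rashid et al. [3]. The decision trees of [4, 5] have a branch for the answer "unknown", and Sun et al. [6] place several questions in each node. These trees are built heuristically, without a guarantee relative to the best tree.

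**Optimal Design.** When all questions are answered, A-optimal design has a $(1+\varepsilon)$-approximation for $b=\Omega(d/\varepsilon)$; see [7, 8, 9]. Mussmann [10] shows that the worst-case ratio of forward greedy grows linearly with the largest initial leverage. Our warm-up makes this same quantity small. Fixed designs with randomly missing responses are studied in [11, 12]. Theorem 2 shows that any fixed design can need a factor $\Omega(d)$ more questions than an interactive one.

**Limited Adaptivity.** For stochastic submodular cover with target value $Q$, the price of $r$ rounds is roughly $Q^{1/r}$ [13, 14]. These results rely on submodularity, which our objective lacks. Iterated-logarithm trade-offs are known for finding the most biased coins [15], and our lower bound contains a search problem of that kind. The closest precedent for saturation is due to Goemans and Vondrák [16]. They show that $O(p^{-1}d\log d)$ fixed edges of a $d$-vertex graph contain the minimum spanning forest of a random subgraph with high probability. Proposition 1 is a spectral analogue, and it removes the logarithm in $\log^*d$ rounds.

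**Tools.** Our batch is defined by a fixed point related to Tyler's scatter estimator [17] and to the leverage reweighting of Cohen et al. [18]. We use Tropp's trace inequality [19], and we remove its dependence on the dimension with the function $e^x-1-x$, as in [20]. The last round uses pipage rounding of a concave estimator, following [21]. Counting rounds by a log-determinant, as in Section 6.4, is familiar from linear bandits [22].

We know of no earlier approximation guarantee against the best adaptive A-optimal design with unanswered questions, and of no earlier bounds on the number of rounds it requires.

## 3 Preliminaries & Problem Statement

### 3.1 Matrix Factorization

As in [1], the item vectors $V_1,\dots,V_n\in\mathbb R^d$ are fixed, and we take $d\ge2$. The cold user has a profile $U\sim\mathcal N(0,\Lambda^{-1})$ with $\Lambda\succ0$. Her rating of item $j$ is $V_j^TU$ plus independent Gaussian noise of variance $\sigma_j^2$. We write $v_j=V_j/\sigma_j$ and discard items with $v_j=0$.

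The objective of [1] is the limit of the case $\Lambda=\gamma I$ as $\gamma\to0$. None of our bounds on rounds, questions or approximation ratio depends on $\Lambda$.

### 3.2 Interviews with Skipped Questions

The user knows item $j$ if $\xi_j=1$. The bits $\xi_j$ are independent of each other, of $U$ and of the noise. The *familiarity* $p_j=\Pr[\xi_j=1]$ is given. Asking about $j$ costs one question. It reveals $\xi_j$ and, if $\xi_j=1$, the rating. Asking again reveals nothing new.

An *$r$-round interview* asks $r$ sets of questions. Each set may depend on earlier answers and on private randomness. An *interactive* interview has no limit on the number of rounds.

The rule for choosing questions does not affect the likelihood of $U$. So once the set $B$ has been asked, the posterior precision and the conditional squared error of the posterior mean are

$$
M(B)=\Lambda+\sum_{j\in B}\xi_jv_jv_j^T,\qquad f(B)=\operatorname{tr}M(B)^{-1}.
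$$

Let $\mathrm{OPT}(b)$ be the least value of $\mathbb E f(B)$ over interactive interviews with at most $b$ questions. The potential ratings are independent of $\xi$ and do not enter $f$, so they act only as private randomness. Every interview is thus a mixture of deterministic ones that read only the bits $\xi_j$. In particular, a decision tree of this kind attains $\mathrm{OPT}(b)$.

### 3.3 Problem Statement

An interview with final set $B$ is *$(\alpha,\delta)$-competitive* if there is an event $\mathcal G$ such that

$$
\Pr[\mathcal G]\ge1-\delta\qquad\text{and}\qquad \mathbb E[f(B)\mathbf 1_{\mathcal G}]\le\alpha\,\mathrm{OPT}(b).
$$

This implies $\mathbb Ef(B)\le\alpha\,\mathrm{OPT}(b)+\delta\operatorname{tr}\Lambda^{-1}$. For $\delta=0$ it is an ordinary approximation guarantee.

**Problem 1 (OID with skipped questions).** Given $\Lambda$, the pairs $(v_j,p_j)$, a budget $b$ and a number $r$, find a $(1+\varepsilon,\delta)$-competitive $r$-round interview with as few questions as possible.

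Limits on questions and rounds hold for every outcome unless we say "in expectation". Put $\log^{(0)}d=d$ and $\log^{(s+1)}d=\max\{1,\ln\log^{(s)}d\}$. Let $\log^*d$ be the least $s$ with $\log^{(s)}d=1$.

*Polynomial time* means a number of real arithmetic operations polynomial in $n$, $d$, $1/\varepsilon$, $\ln(1/p)$ and $\ln(2+\max_jv_j^T\Lambda^{-1}v_j)$.

| Notation | Meaning |
|---|---|
| $v_j,\ p_j,\ \xi_j$ | scaled vector, familiarity and answer bit of item $j$ |
| $p$ | lower bound on the familiarities |
| $b$ | budget of the competing decision tree |
| $M(B),\ f(B)$ | posterior precision and error after asking $B$ |
| $\preceq$ | positive semidefinite order |
| $\Vert\cdot\Vert,\ \Vert\cdot\Vert_F$ | operator and Frobenius norms |

## 4 Solution Framework

Our main result is the following.

**Theorem 1.** *Let $p_j\ge p$ for all $j$, and let $0<\varepsilon,\delta\le1/2$. Each of the following interviews can be run in polynomial time. All implied constants are absolute.*

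1. *For every $r\ge2$, a $(1+\varepsilon,\delta)$-competitive $r$-round interview whose number of questions is at most*
$$b+O\Big(\frac dp\Big(\log^{(r-1)}d+\frac1\varepsilon+\ln\frac1\delta\Big)\Big).$$
2. *A $(1+\varepsilon,\delta)$-competitive one-round interview with $O(bd/\varepsilon+\frac dp\ln\frac d\delta)$ questions.*
3. *An interview with $\mathbb Ef\le(1+\varepsilon)\mathrm{OPT}(b)$ that uses, in expectation, at most $\log^*d+2$ rounds and $b+O(d/(p\varepsilon))$ questions.*

In this section we reduce the theorem to a statement about a warm-up stage. Suppose that the warm-up has asked the set $T$, and let $\mathcal H$ be its history. Given $\mathcal H$, the bits outside $T$ are still independent with means $p_j$. Define

$$
F(x)=\operatorname{tr}\Big(M(T)+\sum_{j\notin T}x_jp_jv_jv_j^T\Big)^{-1},\qquad F^*=\min\Big\{F(x):0\le x_j\le1,\ \sum_jx_j\le b\Big\}.
$$

**Lemma 1.** *For every warm-up, $\mathbb EF^*\le\mathrm{OPT}(b)$.*

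*Proof.* Run the optimal tree on the same user, and let $S$ be the set it asks. For $j\notin T$ put $x_j=\Pr[j\in S\mid\mathcal H]$. This vector is feasible. The event $j\in S$ is determined by the bits other than $\xi_j$, so $\mathbb E[\mathbf 1_{j\in S}\,\xi_j\mid\mathcal H]=x_jp_j$. The trace of the inverse is decreasing and convex. Hence

$$\mathbb E[f(S)\mid\mathcal H]\ge\mathbb E[f(S\cup T)\mid\mathcal H]\ge F(x)\ge F^*.\qquad\square$$

In general no interview comes close to $F^*$, because one skipped item may carry most of the information in some direction. The following condition excludes this.

**Definition 1.** The asked set $T$ is *$\lambda$-saturated* if $p_j\,v_j^TM(T)^{-1}v_j\le3\lambda$ for every $j\notin T$.

**Lemma 2.** *Suppose that $v_j^TM(T)^{-1}v_j\le\beta\le1/16$ for all $j\notin T$. From any feasible $x$ we can compute a set $B$ of at most $b$ unasked items such that*

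$$\mathbb E[f(T\cup B)\mid\mathcal H]\le F(x)/(1-8\beta).$$

*Proof.* Let $\phi(y)=(1-8\beta)y+8\beta y^2$. Then $\phi(0)=0$, $\phi(1)=1$ and $\phi''=16\beta$, and $0\le\phi'\le2$ on $[0,1]$. For a vector $y$ with entries in $[0,1]$, put

$$
N(y)=M(T)+\sum_{j\notin T}\phi(y_j)v_jv_j^T,\qquad\Psi(y)=\operatorname{tr}N(y)^{-1}.
$$

We claim that $\Psi$ is concave along every direction $w$ with at most two nonzero entries. Write $\Sigma=N^{-1}$ and use primes for derivatives along $w$. Then

$$\Psi''=\operatorname{tr}\big[\Sigma\,(2N'\Sigma N'-N'')\,\Sigma\big].$$

The matrix $N'$ is a sum of at most two terms $A_j=w_j\phi'(y_j)v_jv_j^T$, and $v_j^T\Sigma v_j\le\beta$. Therefore

$$
N'\Sigma N'\preceq2\sum_jA_j\Sigma A_j\preceq8\beta\sum_jw_j^2v_jv_j^T=N''/2,
$$

which proves the claim.

Let $\circ$ denote the entrywise product, and let $\mathbf p=(p_j)$. Increase $x$ until its sum is an integer, which is at most $b$. This does not increase $\Psi(\mathbf p\circ x)$. While $x$ has two fractional entries $i,j$, consider the feasible segment through $x$ in direction $e_i-e_j$, and move to the endpoint with smaller $\Psi(\mathbf p\circ x)$. By concavity the value does not increase, and one more entry becomes integral.

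We end at the indicator of a set $B$. Jensen's inequality, applied one coordinate at a time, gives

$$
\mathbb E[f(T\cup B)\mid\mathcal H]=\mathbb E[\Psi(\xi\circ\mathbf 1_B)\mid\mathcal H]\le\Psi(\mathbf p\circ\mathbf 1_B)\le\Psi(\mathbf p\circ x)
$$

for the original $x$. The last value is at most $F(x)/(1-8\beta)$, since $\phi(y)\ge(1-8\beta)y$. $\square$

It remains to reach saturation. The next proposition is the core of the paper and is proved in Section 6.

**Proposition 1.** *Let $0<\lambda\le p\le\min_jp_j$. There are polynomial-time warm-ups with the following guarantees.*

*(a) For $s\ge1$ and $0<\delta\le1/2$, the warm-up uses at most $s$ rounds and*
$$O\Big(\frac d\lambda+\frac dp\Big(\log^{(s)}d+\ln\frac1\delta\Big)\Big)$$
*questions. It ends $\lambda$-saturated with probability at least $1-\delta$.*

*(b) The warm-up ends $\lambda$-saturated with probability one. In expectation it uses at most $\log^*d+1$ rounds and $O(d/\lambda)$ questions.*

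**Proof of Theorem 1.** For part 1, apply Proposition 1(a) with $s=r-1$ and $\lambda=p\varepsilon/100$. Let $\mathcal G$ be the event of saturation. On $\mathcal G$, Lemma 2 applies with $\beta=3\varepsilon/100$.

Compute a feasible $x$ with $F(x)\le(1+\varepsilon/4)F^*$. Projected gradient descent does this in polynomial time, because $F$ is convex, $F^*\ge f(T)/(n+1)$ and $|\partial_jF|\le f(T)$. In the last round, ask the set given by Lemma 2. The conditional expected error is at most

$$\frac{1+\varepsilon/4}{1-\varepsilon/4}F^*\le(1+\varepsilon)F^*.$$

Lemma 1 completes part 1. Part 3 follows in the same way from Proposition 1(b).

For part 2, take $s=1$ and $\lambda=\min\{p,\varepsilon/(3b)\}$. Under saturation, every feasible $x$ satisfies $\sum_jx_jp_jv_j^TM(T)^{-1}v_j\le\varepsilon$. Hence $\sum_jx_jp_jv_jv_j^T\preceq\varepsilon M(T)$. So $f(T)\le(1+\varepsilon)F^*$, and no further round is needed. $\square$

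**Remark.** Suppose that all familiarities equal $p$. Then the same interviews compete with an oracle that sees the user's pool of known items and picks the best $\lfloor pb\rfloor$ of them. Indeed, let $S$ be the oracle's set and put $x_j=\Pr[j\in S\mid\mathcal H]/p$. This vector is feasible and satisfies $\mathbb E[\mathbf 1_{j\in S}\xi_j\mid\mathcal H]=x_jp$, so the proof of Lemma 1 applies. In this model, a few rounds thus replace the advance knowledge of the pool used in the experiments of [1].

## 5 Technical Results

We prove two lower bounds, neither of which restricts computation. In each we build an instance with $\Lambda=I$ and the following properties.

- **(A)** $\mathrm{OPT}(b)<1/(20\alpha)$.
- **(B)** Every deterministic $r$-round interview that reads only the bits $\xi_j$ and asks at most $N$ questions has $\Pr[f\ge1/2]\ge0.6$.

By Section 3.2, (B) extends to all $r$-round interviews with at most $N$ questions. Every event $\mathcal G$ of probability at least $1/2$ then has $\mathbb E[f\mathbf 1_{\mathcal G}]\ge1/20$. So none of these interviews is $(\alpha,1/2)$-competitive.

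### 5.1 The Rounds Are Necessary

**Theorem 2.** *For every $\alpha\ge1$ there are $C,c_0>0$ such that the following holds. Let $d\ge C$, $p\le1/2$ and $b\ge Cd/p$. There is an instance with all $p_j\ge p$ on which every $(\alpha,1/2)$-competitive $r$-round interview needs at least $c_0bd$ questions if $r=1$, and at least $c_0(b+\frac dp\log^{(r-1)}d)$ questions if $r\ge2$.*

**Construction.** Let $m=\lfloor b/(10^4\alpha)\rfloor$. For large $C$ we have $pm\ge d$. Let $h$ be the least integer with $d(1-p)^h\le4$, so that $d(1-p)^h>2$. Let $L$ be large. Each coordinate $i$ has two kinds of items:

- $h$ *strong* items, with vector $Le_i$ and familiarity $p$;
- $b$ *weak* items, with vector $e_i/\sqrt m$ and familiarity $1$.

A coordinate is a *hole* if the user knows none of its strong items. The number $Z$ of holes is binomial with mean in $(2,4]$. Hence $\mathbb EZ^2\le20$ and $\Pr[Z=0]\le e^{-2}$.

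**Claim 1.** *Property (A) holds.*

*Proof.* In each coordinate, ask strong items until one is answered or none remain. Stop if this scan is unfinished after $\lfloor b/2\rfloor$ questions. That requires fewer than $d$ successes in $\lfloor b/2\rfloor\ge8d/p$ trials, which has probability at most $e^{-d}$ by the Chernoff bound.

If the scan finishes, ask $\lfloor b/(2Z)\rfloor$ weak items in each hole. Each hole then contributes at most $2mZ/b$ to the error. Thus

$$\mathrm{OPT}(b)\le de^{-d}+d/L^2+40m/b<1/(20\alpha)$$

for large $C$ and $L$. $\square$

Fix a deterministic interview with $s+1$ rounds and at most $N$ questions. Define

$$
\omega_0=4/d,\qquad\omega_\ell=\omega_{\ell-1}\exp\big(20\cdot2^\ell pN\omega_{\ell-1}\big).
$$

**Claim 2.** *Property (B) holds for $r=s+1$ if $N<m$ or $N\omega_s\le m/10$.*

*Proof.* Let $\mathcal L$ be the set of coordinates that receive at least $m$ weak questions in total. Then $|\mathcal L|\le N/m$, and $\mathcal L$ is determined by the answers of the first $s$ rounds. A hole outside $\mathcal L$ forces $f\ge1/2$. If $N<m$, then $\mathcal L$ is empty and we are done.

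For $1\le\ell\le s$, *mark* a coordinate in round $\ell$ if it is not yet marked and receives more than $10\cdot2^\ell N\omega_{\ell-1}$ strong questions in that round. One strong question multiplies the conditional probability of being a hole by at most $1/(1-p)\le e^{2p}$. By induction, a coordinate that is unmarked after round $\ell$ is a hole with conditional probability at most $\omega_\ell$.

At most $1/(10\cdot2^\ell\omega_{\ell-1})$ coordinates are marked in round $\ell$, and they are determined before its answers arrive. So the probability that a hole is ever marked is at most $\sum_{\ell\ge1}2^{-\ell}/10=1/10$. The probability that $\mathcal L$ contains an unmarked hole is at most $N\omega_s/m\le1/10$. Hence there is a hole outside $\mathcal L$ with probability at least $1-e^{-2}-0.2>0.6$. $\square$

**Proof of Theorem 2.** For $s=0$, Claim 2 applies with $N=md/40$. This settles $r=1$.

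Let $s=r-1\ge1$. By Claim 2, at least $m$ questions are needed. If $\log^{(s)}d<640$, this already proves the theorem, because $d/p\le b$.

Otherwise take $N=\frac d{640p}\log^{(s)}d$ and put $w_\ell=80\cdot2^\ell pN\omega_\ell$. Then

$$
w_0=\tfrac12\log^{(s)}d\ge320,\qquad w_\ell=2w_{\ell-1}e^{w_{\ell-1}/2}\le e^{w_{\ell-1}}.
$$

Induction gives $w_\ell\le\sqrt{\log^{(s-\ell)}d}\le\frac12\log^{(s-\ell)}d$ for $1\le\ell\le s$. In particular $w_s\le\sqrt d$. Since $pm\ge d$, we get $N\omega_s\le\sqrt d/(80p)\le m/10$. So more than $N$ questions are needed as well, and the two bounds together give the theorem. $\square$

### 5.2 Obscure Items

Without a lower bound on familiarity, a few rounds are not enough.

**Theorem 3.** *For every $\alpha\ge1$ there is $c_0>0$ such that the following holds. For all $d\ge3$ and $r\ge1$, there are an instance and a budget $b$ for which every $(\alpha,1/2)$-competitive $r$-round interview needs at least $c_0bd/r$ questions.*

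**Construction.** Let $b=C(r+1)d$ for a large integer $C=C(\alpha)$, and let $L$ be large. Take the complete $b$-ary tree of depth $r+1$ and assign a vector $g_a$ to each node $a$. The root gets $e_1$ and the leaves get $0$. The remaining *inner* nodes get vectors in $e_1^\perp$, any $d-1$ of which are linearly independent. Their common scale is fixed below.

Each edge from a node $a$ to a child $a'$ is an item with vector $L(g_a-g_{a'})$ and familiarity $1/d$. There are also $d-1$ *anchor* items $Le_2,\dots,Le_d$, with familiarity $1$.

*Proof.* For (A), ask the anchors and then descend the tree. At each node, ask about its child edges until one is answered, and follow that edge. For large $C$, the Chernoff bound shows that a leaf is reached within the budget except with probability $1/(40\alpha)$.

The anchors give $(M^{-1})_{ii}\le L^{-2}$ for $i\ge2$. The vectors on a complete path sum to $Le_1$, which gives $(M^{-1})_{11}\le(r+1)/L^2$. In all cases $(M^{-1})_{11}\le1$. So (A) holds for large $L$.

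For (B), let $N=d^2/20$, and let $A$ be the set of edges asked and answered. Then $\mathbb E|A|\le d/20$, so $2|A|\le d-1$ with probability at least $0.9$.

Call an asked edge *lucky* if it has a parent edge that was not asked in an earlier round, and the user knows both edges. Both bits are unrevealed when the edge is first chosen. So the expected number of lucky edges is at most $N/d^2=1/20$. The rounds of the $r+1$ edges on a root-to-leaf path cannot be strictly increasing. Hence any such path in $A$ contains a lucky edge.

With probability at least $0.85$, therefore, $A$ touches at most $d-1$ inner nodes and joins the root to no leaf. In that case there is a vector $u$ with $u^Tg_a=1$ on the component of the root and $u^Tg_a=0$ on all other endpoints of $A$. This $u$ has $u_1=1$ and is orthogonal to all answered edge vectors.

Multiplying the inner vectors by a common factor divides $u-e_1$ by that factor. There are finitely many sets $A$, so we can fix a scale at which

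$$u^TMu\le\|u\|^2+L^2\|u-e_1\|^2\le2$$

for all such $A$. Then $f\ge(M^{-1})_{11}\ge u_1^2/(u^TMu)\ge1/2$. Finally, $N\ge bd/(40Cr)$. $\square$

## 6 Algorithms

We first prove Proposition 1. Fix $0<\lambda\le p$ and put $z_j=\sqrt{p_j/\lambda}\;v_j$. Saturation then says that $z_j^TM(T)^{-1}z_j\le3$ for all $j\notin T$.

**Overview.** A potential such as $\ln\det M$ would make the number of questions depend on the scales of the vectors. We instead count the directions in which information is missing, and ignore how much is missing in each.

**Definition 2.** A *$(k,t)$-certificate* for the asked set $T$ is a matrix $W\succ0$ such that

- $z_j^TW^{-1}z_j\le t$ for every $j\notin T$, and
- $M(T)-W$ has at most $k$ negative eigenvalues.

A large multiple of $I$ is always a $(d,1)$-certificate. A $(k,t)$-certificate with $k<1$ and $t\le3$ implies saturation. Each round will reduce $k$ sharply and increase $t$ slightly.

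### 6.1 Choosing a Batch

Let $t\ge1$, $0<\eta\le1/8$ and $0<c\le1$. Let $g$ be the continuous function that is $0$ on $[0,(1+3\eta)t]$, is $1$ on $[(1+4\eta)t,\infty)$, and is linear in between. For $W\succ0$ and unasked $j$, define

$$
\tau_j=z_j^TW^{-1}z_j,\qquad q_j=g(\tau_j),\qquad Y=c\sum_{j\notin T}q_j\frac{z_jz_j^T}{\tau_j}.\tag{1}
$$

We will ask item $j$ with probability $q_j$. The matrix $Y$ is the information that we count on receiving. Dividing by $\tau_j$ limits how much we rely on any one item, however long its vector is. We need this information to be just enough to reach $W$.

**Lemma 3.** *Let $M=M(T)$ and $\kappa=\max_jz_j^TM^{-1}z_j$. In time polynomial in $n$, $d$, $1/\eta$ and $\ln(2+\kappa)$, we can compute $W\succ0$ such that*

$$(1-\eta)W\preceq M+Y\preceq(1+\eta)W.\tag{2}$$

*Proof.* Put $\zeta=\eta/(32n)$ and start from $W=M$. While (2) fails, replace $W$ by $(1-\zeta)W+\zeta(M+Y)$ and recompute (1). This preserves $W\succeq M$. To bound the number of steps, let

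$$
G(\tau)=\int_0^\tau\frac{g(y)}y\,dy,\qquad\Phi(W)=\ln\det W+\operatorname{tr}(MW^{-1})+c\sum_{j\notin T}G(z_j^TW^{-1}z_j).
$$

Consider one step, and let $H=W^{-1/2}(M+Y)W^{-1/2}-I$. Then $\eta<\|H\|\le n$. For $0\le u\le\zeta$, put $W_u=W^{1/2}(I+uH)W^{1/2}$ and $\varphi(u)=\Phi(W_u)$. The next iterate is $W_\zeta$. Differentiating gives $\varphi'(0)=-\|H\|_F^2$.

The function $\varphi'$ is Lipschitz. We bound $\varphi''$ almost everywhere, using $\|uH\|\le1/2$.

- The term $\ln\det W_u$ is concave.
- The second derivative of $(I+uH)^{-1}$ is $2H^2(I+uH)^{-3}\preceq16H^2$. Since $M\preceq W$, the trace term contributes at most $16\|H\|_F^2$.
- For $\tau(u)=z_j^TW_u^{-1}z_j$ we have $|\tau'|\le2\|H\|\tau$ and $0\le\tau''\le8\|H\|^2\tau$. Also $0\le G'(\tau)\le1/\tau$ and $G''(\tau)\le2/(\eta\tau^2)$. So each item contributes at most $(8/\eta+8)\|H\|^2$.

In total, $\varphi''\le\|H\|_F^2/\zeta$. Each step therefore lowers $\Phi$ by at least $\zeta\|H\|_F^2/2\ge\zeta\eta^2/2$.

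Initially $\Phi\le\ln\det M+d+n\ln(1+\kappa)$, and throughout $\Phi\ge\ln\det M$. So there are at most $64n\eta^{-3}(d+n\ln(1+\kappa))$ steps. $\square$

### 6.2 One Round

The next lemma shows that the cost of a round is proportional to $k$, with no dependence on $d$.

**Lemma 4.** *Suppose that $T$ has a $(k,t)$-certificate, with $t\ge1$. Let $0<\eta\le1/8$ and $h\ge1$, and set*

$$\rho=\lambda/p,\qquad\theta=3h/\eta,\qquad c=\lambda/(1+\theta\rho).$$

*Compute $W$ by Lemma 3, and ask each $j\notin T$ independently with probability $q_j$. Then*

$$\sum_{j\notin T}q_j\le\frac k\eta\Big(\frac1\lambda+\frac{3h}{\eta p}\Big).\tag{3}$$

*After the round, $(1-2\eta)W$ is a $(K,(1+8\eta)t)$-certificate, for a random integer $K$ with*

$$\mathbb EK\le2k\,\eta^{-3}e^{-h}.\tag{4}$$

*Proof.* Write $M=M(T)$ and $\mu=\operatorname{tr}(YW^{-1})=c\sum_jq_j$.

*The number of questions.* Let $W_0$ be the given certificate. There is a matrix $P\succeq0$ of rank at most $k$ with $M+P\succeq W_0$. The matrix

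$$Y^{1/2}\big[(M+Y)^{-1}-(M+P+Y)^{-1}\big]Y^{1/2}$$

has rank at most $k$ and lies between $0$ and $I$. Its trace is thus at most $k$, which gives

$$\operatorname{tr}\big(Y(M+Y)^{-1}\big)\le k+\operatorname{tr}(YW_0^{-1}).$$

An item with $q_j>0$ has $\tau_j\ge(1+3\eta)t$, while $z_j^TW_0^{-1}z_j\le t$. Hence $\operatorname{tr}(YW_0^{-1})\le\mu/(1+3\eta)$. By (2), $W^{-1}\preceq(1+\eta)(M+Y)^{-1}$, and so

$$
\mu\le(1+\eta)\Big(k+\frac\mu{1+3\eta}\Big).
$$

Solving for $\mu$ gives

$$\mu\le\frac{(1+\eta)(1+3\eta)}{2\eta}\,k\le\frac k\eta.\tag{5}$$

Dividing by $c$ proves (3).

*The new certificate.* An item that is still unasked has $q_j<1$, so $\tau_j<(1+4\eta)t$. Since $(1+4\eta)/(1-2\eta)\le1+8\eta$, the first condition of Definition 2 holds. Let $M'$ be the new precision, and let $K$ be the number of negative eigenvalues of $M'-(1-2\eta)W$.

Congruence preserves the number of negative eigenvalues, so we may change coordinates to make $W=I$. Let $\chi_j$ indicate that $j$ is asked in this round, and put

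$$X_j=\chi_j\xi_j\frac{v_jv_j^T}{\tau_j},\qquad D=Y-\sum_jX_j.$$

The matrices $X_j$ are independent. Since $\|v_j\|^2=\lambda\tau_j/p_j$, they satisfy

$$0\preceq X_j\preceq\rho I,\qquad\sum_j\mathbb EX_j=\frac\lambda cY=(1+\theta\rho)Y.\tag{6}$$

Every item asked in this round has $\tau_j\ge1$. Together with (2), this gives

$$M'\succeq M+\sum_jX_j\succeq(1-\eta)I-D.$$

So $K$ is at most the number of eigenvalues of $D$ that exceed $\eta$.

*Counting these eigenvalues.* We use the following inequality [19, Lemma 3.4]. For finitely many independent bounded random symmetric matrices $Z_j$,

$$\mathbb E\operatorname{tr}\exp\Big(\sum_jZ_j\Big)\le\operatorname{tr}\exp\Big(\sum_j\log\mathbb Ee^{Z_j}\Big).$$

For $0\le x\le\rho$, convexity gives

$$e^{-\theta x}\le1-\frac{1-e^{-\theta\rho}}\rho\,x\le1-\frac{\theta x}{1+\theta\rho}.$$

Since $\log A\preceq A-I$ for $A\succ0$, it follows from (6) that $\sum_j\log\mathbb Ee^{-\theta X_j}\preceq-\theta Y$. Apply the cited inequality to the matrices $-\theta X_j$ and the constant matrix $\theta Y$. By monotonicity of the trace exponential, $\mathbb E\operatorname{tr}e^{\theta D}\le d$.

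Let $\psi(x)=e^x-1-x$, which is nonnegative everywhere and increasing for $x\ge0$. By (6), $\mathbb E\operatorname{tr}D=-\theta\rho\mu$. The dimension now cancels:

$$\mathbb E\operatorname{tr}\psi(\theta D)\le d-d+\theta^2\rho\mu=\theta^2\rho\mu.$$

Jensen's inequality gives $\psi(x)=x^2\int_0^1(1-u)e^{ux}\,du\ge\frac12x^2e^{x/3}$. So every eigenvalue of $D$ above $\eta$ contributes at least $\frac12\theta^2\eta^2e^h$ to $\operatorname{tr}\psi(\theta D)$. Hence $\mathbb EK\le2\rho\mu\,\eta^{-2}e^{-h}$. With (5) and $\rho\le1$, this proves (4). $\square$

### 6.3 The Warm-Up

We may assume $s\le\log^*d$, since further rounds do not improve the bound. For $1\le i\le s+1$ let $a_i=\log^{(s+1-i)}d$. Then $1\le a_{i+1}\le e^{a_i}$ and $a_{s+1}=d$. Put $k_0=d$ and $t_0=1$, and for $1\le i\le s$ put

$$
\eta_i=2^{-i-3},\qquad t_i=(1+8\eta_i)t_{i-1},\qquad k_i=\frac d{8^ia_{i+1}},\qquad h_i=a_i+\ln\frac{2^{14}16^i}\delta.
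$$

**Algorithm Warm-Up.** For $i=1,\dots,s$:

1. Run the round of Lemma 4 with parameters $t_{i-1},\eta_i,h_i$.
2. Count the negative eigenvalues $K_i$ of $M(T)-(1-2\eta_i)W$.
3. If $K_i>k_i$, give up.

**Proof of Proposition 1.** If the algorithm passes round $i$, it holds a $(k_i,t_i)$-certificate. We have $k_s<1$ and $t_s\le\prod_{i\ge1}(1+2^{-i})\le e<3$. So it ends saturated unless it gives up. It runs in polynomial time by Lemma 3.

Since $k_{i-1}\le8^{1-i}d$, inequality (4) bounds the conditional mean of $K_i$ by $2^{13}de^{-h_i}$. By Markov's inequality, the probability of giving up in round $i$ is at most

$$2^{13}\,8^ia_{i+1}e^{-h_i}\le\delta\,2^{-i-1}.\tag{7}$$

By (3), the conditional mean of the number of questions in round $i$ is $O\big(4^ik_{i-1}(1/\lambda+h_i/p)\big)$. For $i\ge2$, the factor $1/a_i$ in $k_{i-1}$ cancels the term $a_i$ in $h_i$. The bound becomes

$$O\Big(2^{-i}d\Big(\frac1\lambda+\frac{i+\ln(1/\delta)}p\Big)\Big).$$

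Only the first round pays for $a_1=\log^{(s)}d$. These deterministic bounds therefore sum to at most

$$N_0=O\Big(\frac d\lambda+\frac dp\Big(\log^{(s)}d+\ln\frac1\delta\Big)\Big),$$

and we may take $N_0\ge\ln(2/\delta)$.

For (a), let $Q$ be the total number of questions. Items are chosen independently within each round, so conditioning round by round gives $\mathbb E2^Q\le e^{N_0}$. Hence $\Pr[Q>3N_0]\le(e/8)^{N_0}\le\delta/2$. Let the algorithm also give up before any round that would take it past $3N_0$ questions. By (7), the total probability of giving up is at most $\delta$.

For (b), take $s=\log^*d$ and $\delta=1/2$, with no cap on questions. Whenever the algorithm gives up, restart it from the current asked set, which again has a $(d,1)$-certificate. By (7), the expected number of attempts is at most $4/3$. The expected number of rounds in failed attempts is at most $\frac43\sum_{i\ge1}i\,2^{-i-2}<1$. Each attempt asks $O(d/\lambda)$ questions in expectation. $\square$

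This completes the proof of Theorem 1.

### 6.4 Arbitrary Familiarity

Saturation also yields an upper bound that matches Theorem 3. The interview below follows the optimal tree, so we do not claim that it is efficiently computable.

**Theorem 4.** *For $0<\varepsilon,\delta\le1/2$ there is $C$ such that the following holds. For every instance, every $b$ and every $r\ge C\log^*d$, there is a $(1+\varepsilon,\delta)$-competitive $r$-round interview with at most $Cb(1+d/r)$ questions.*

*Proof.* If $r\ge b$, use the optimal tree itself. Otherwise fix an integer $1\le\nu\le b$, and put $\lambda=\nu/b$ and $\beta=\varepsilon/16$. Call item $j$ *common* if $p_j\ge\lambda$, and *rare* otherwise. Apply Proposition 1(b) to the common items, with $p=\lambda$. Let $T$ be the asked set and $M_0=M(T)$. This takes $O(bd/\nu)$ questions in expectation.

*The simulation.* We ask the user every question that the optimal tree requests. However, we feed the tree bits $\hat\xi_j$ that may differ from her bits $\xi_j$. We maintain a *reserve*

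$$R=\varepsilon M_0+\sum_j\big((1+\varepsilon)\xi_j-\hat\xi_j\big)v_jv_j^T,$$

where the sum is over the common items outside $T$ processed so far.

The run is divided into phases. At the start of a phase, fix $\ell_j=v_j^TR^{-1}v_j$. Call $j$ *light* if it is common, lies outside $T$, and has $\ell_j\le\beta$. For a light item, $\hat\xi_j$ is a private coin with mean $p_j$. For any other item, $\hat\xi_j=\xi_j$. The phase ends as soon as one of the following happens.

1. The load $\Gamma=\sum(\xi_j+\hat\xi_j)\ell_j$ of the light items processed in the phase is at least $\beta$.
2. An item outside $T$ that is not light has $\xi_j=1$.
3. The phase has processed $\lceil b/\nu\rceil$ questions, or the tree stops.

A phase takes only one round. Beforehand, follow the tree for $\lceil b/\nu\rceil$ steps, using the known bits on $T$, the private coins on light items, and $0$ elsewhere. Ask this whole list at once. The phase processes a prefix of the list, and the other answers are ignored until the tree requests them. So we may analyze the run as though each bit outside $T$ were drawn when its item is processed.

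In particular, the simulated run has the same distribution as a real run of the tree. Its final precision $\hat M$ satisfies $\mathbb E\operatorname{tr}\hat M^{-1}=\mathrm{OPT}(b)$.

*The error.* Write the change that the light items of a phase make to the reserve as $R^{1/2}XR^{1/2}$, where $R$ is its value at the start of the phase. We have $\Gamma\le3\beta$ and $\|X\|_F\le\frac32\Gamma\le\frac12$. Other items can only increase the reserve, so it stays positive definite.

The real final precision $M$ satisfies $(1+\varepsilon)M-\hat M\succeq R_{\rm final}\succ0$. Hence $\mathbb Ef\le(1+\varepsilon)\mathrm{OPT}(b)$.

*The number of phases.* Condition on the start of a phase. The real and private bits have equal means, so optional stopping gives $\mathbb E\operatorname{tr}X=\frac\varepsilon2\mathbb E\Gamma=8\beta\,\mathbb E\Gamma$. Also $\|X\|_F^2\le7\beta\Gamma$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,

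$$\mathbb E\ln\det(I+X)\ge\beta\,\mathbb E\Gamma\ge\beta^2\Pr[\text{ending 1}].$$

Ending 2 at a common item adds $\varepsilon v_jv_j^T$ to a matrix that is at most $2R$. This raises the log-determinant by at least $\ln(1+\varepsilon\beta/2)\ge\beta^2$.

On the other hand, concavity of $\ln\det$ and saturation give

$$
\mathbb E\ln\frac{\det R_{\rm final}}{\det(\varepsilon M_0)}\le\frac{1+\varepsilon}\varepsilon\,\mathbb E\sum_j\xi_jv_j^TM_0^{-1}v_j\le\frac{1+\varepsilon}\varepsilon\cdot3\lambda b=O(\nu/\varepsilon).
$$

So the expected number of phases of these two kinds is $O(\nu/\varepsilon^3)$. Rare items end at most $\lambda b=\nu$ phases in expectation, and ending 3 occurs at most $\nu+1$ times.

In expectation, the interview therefore uses $\log^*d+O(\nu/\varepsilon^3)$ rounds and $O(bd/\nu+b/\varepsilon^3)$ questions. Take $\nu=\lceil c_1\delta\varepsilon^3r\rceil$ for a small absolute constant $c_1$. For large $C$, the expected number of rounds is at most $\delta r/2$. Stop the interview before it exceeds $r$ rounds or $Cb(1+d/r)$ questions. By Markov's inequality, this happens with probability at most $\delta$. $\square$

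## 7 Conclusion

We have determined, up to constant factors, the trade-off between rounds and questions in interviewing a cold user who rates only the items she knows. When familiarities are at least $p$ and the budget is at least of order $d/p$, a single batch can need $\Omega(d)$ times as many questions as a decision tree. About $\log^*d$ rounds reduce the loss to $O(d/(p\varepsilon))$ extra questions and a factor $1+\varepsilon$ in error, in polynomial time. When items may be arbitrarily obscure, a constant-factor loss requires order $d$ rounds.

The analysis assumes that the answer bits are independent of one another and of the profile. We have not optimized constants or run experiments. A natural next step is a model in which the fact that a user knows an item is itself evidence about her taste.
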